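\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{geometry}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{remark}{\sc Remark}[section]

\title{A short proof of sure screening for multi-response linear models by empirical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the sure screening theorem of Lu, Hu and Lin for the multi-response linear model. The proof keeps a single response and uses only the arithmetic--geometric mean inequality, Taylor's formula and Markov's inequality. It needs no large deviation theorem and gives a faster rate. With $O(n^r)$ responses, signals of order $n^{-\kappa}$ and a threshold of order $n^{2\tau}$, the theorem was stated for $\tau<1/2-\kappa$. We prove it for $\tau<1/2-\kappa-r/2$ and show that it is false for every remaining $\tau$. In one boundary case its constant must also depend on the signal strength. The same argument gives a short proof of a bound on the selected model size.
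\end{abstract}

\section{Introduction}

Sure independence screening \citep{fan2008sure} ranks a very large number of predictors by a marginal statistic and discards those below a threshold. \cite{chang2013marginal} took this statistic to be an empirical likelihood ratio \citep{owen2001empirical}. \cite{lu2022feature}, hereafter LHL, extended the method to a response whose dimension may diverge, and called it MELSIS. Their main result, Theorem 4.1, states that MELSIS misses an active predictor with exponentially small probability. Its proof follows that of \cite{chang2013marginal}, which rests on large deviation theory for sums \citep{saulis1991limit}.

This paper makes three contributions. First, we derive the theorem from one short lemma, which is proved from scratch and improves the rate. Second, we determine where the theorem is true. For a bounded number of responses, our proof covers every threshold allowed by LHL. When that number grows like a power of $n$, the top of their range has to be removed, and a counterexample covers exactly the thresholds that our proof does not. Third, we reuse the lemma to prove their bound on the model size (their Theorem 4.2), under an eigenvalue condition that their proof uses implicitly. Their conditional method, CMELSIS, is not considered.

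Section 2 recalls the method and relates the proof to earlier work. Section 3 states the results, and the Appendix proves them. The main theorem needs only the first two proofs there.

\section{Screening method by empirical likelihood}

\subsection{The ranking index}

Let $(\X_i,\y_i)_{i=1}^n$ be i.i.d.\ observations from the model $\y=\mathbf{B}\X+\bm\varepsilon$, where $\y=(Y_1,\ldots,Y_q)^\top$ and $\X=(X_1,\ldots,X_p)^\top$ has standardized components. The active set $\A$ indexes the nonzero columns of $\mathbf{B}$, and $s=|\A|$. With $\Delta$ the set of probability vectors $w=(w_1,\ldots,w_n)$, the ranking index is
\[
l_j(\bm0)=-2\log\sup\Big\{\prod_{i=1}^n nw_i:\ w\in\Delta,\ \sum_{i=1}^n w_iX_{ij}\y_i=\bm0\Big\}.
\]
The supremum of the empty set is taken to be zero, which gives $l_j(\bm0)=\infty$. For a threshold $\gamma_{1n}$, MELSIS selects $\widehat\A_{\gamma_{1n}}=\{j:l_j(\bm0)\geq\gamma_{1n}\}$.

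\subsection{Comparison with the existing proofs}

LHL insert a data-dependent multiplier into the dual form of $l_j(\bm0)$ and expand the logarithm. They then split the resulting sum into $q$ parts and apply a two-regime large deviation inequality to each. For scalar data, \cite{gupta2026reliable} recently bounded the empirical likelihood statistic from below in terms of the sample mean, variance and maximum. A probability bound by that route still requires concentration results for those quantities.

We keep only the strongest response, use a deterministic multiplier, and apply Markov's inequality to a power of the likelihood ratio itself. No sample mean or variance has to be controlled. In fact the deviation inequality for means, an input to the earlier proofs, becomes a consequence; see (\ref{mean}).

The ingredients have precedents. Our first step is the easy half of empirical likelihood duality \citep{owen2001empirical}. Chernoff bounds at a fixed dual multiplier were used by \cite{honda2012finite} and \cite{garivier2022kl} for a closely related divergence, with observations bounded on at least one side. \cite{forre2026type} studies negative moments of such products in sequential testing. Truncating before a Chernoff bound is classical; see \cite{nagaev1979large}, and \cite{bakhshizadeh2020sharp} for a form close to ours. What we add is to do these steps together, with the truncation level fixed by the screening threshold.

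\section{Theoretical properties}

\subsection{The sure screening property}

The conditions are those of LHL.
\begin{itemize}
\item[(C1)] For some $c_1>0$ and $\kappa\in[0,\frac12)$, every $j\in\A$ satisfies $\|\E(X_j\y)\|_2\geq c_1n^{-\kappa}$.
\item[(C2)] For some $K_1,K_2,\gamma_1,\gamma_2>0$, all $j,k$ and all $u>0$,
\[
\PP\{|X_j|>u\}\leq K_1e^{-K_2u^{\gamma_1}},\qquad \PP\{|Y_k|>u\}\leq K_1e^{-K_2u^{\gamma_2}}.
\]
\end{itemize}
LHL also ask for bounded variances, which (C2) implies. Throughout, $q\leq Dn^r$ with $D\geq1$, $r\geq0$ and $\kappa+r<\frac12$. Put $\gamma=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and $\delta=\max\{2/\gamma-1,0\}$. As in the proofs of LHL, the screening bounds are asserted for sufficiently large $n$.

Theorem 4.1 of LHL states that, for $0<\tau<\frac12-\kappa$ and $\gamma_{1n}=c_1^2n^{2\tau}$,
\begin{equation}\label{LHL}
\max_{j\in\A}\PP\{l_j(\bm0)<\gamma_{1n}\}\leq e^{-C_1n^{a_0}},\qquad
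\PP\{\A\subset\widehat\A_{\gamma_{1n}}\}\geq1-se^{-C_1n^{a_0}},
\end{equation}
where $C_1>0$ depends only on the constants in (C2) and
\[
a_0=(1-2\kappa-2r)\wedge\frac{1-\kappa-r}{1+\delta}\wedge\gamma\Big(\frac12-\kappa-\tau\Big).
\]
They write $a_0$ in two cases, according to whether $(1-2\kappa-2r)(1+2\delta)<1$. That inequality holds exactly when the first entry above is smaller than the second.

Our proof rests on the following scalar bound, which holds for every $n$.

\begin{lemma}\label{lower}
Let $Z,Z_1,\ldots,Z_n$ be i.i.d.\ with $\E\exp(2b|Z|^\gamma)\leq K$, where $b,K,\gamma$ are any positive numbers, and let
\[
\ell=-2\log\sup\Big\{\prod_{i=1}^n nw_i:\ w\in\Delta,\ \sum_{i=1}^n w_iZ_i\leq0\Big\}.
\]
There is $c=c(b,K,\gamma)>0$ such that, whenever $0<m\leq\E Z$ and $1\leq t\leq cnm^2$,
\[
\PP\{\ell<t\}\leq(1+nK)e^{-x/4},\qquad\text{where }x=cnm^2\wedge b\Big(\frac{nm}{2t}\Big)^\gamma.
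\]
\end{lemma}

Applying it to the strongest response gives the main theorem. Put
\[
\tau^*=\frac12-\kappa-\frac r2,\qquad a=(1-2\kappa-r)\wedge\gamma\Big(1-\kappa-\frac r2-2\tau\Big).
\]

\begin{theorem}\label{main}
Assume (C1)--(C2), and let $0<\tau<\tau^*$ and $\gamma_{1n}=c_1^2n^{2\tau}$. There is $C>0$, depending only on $c_1$, $D$ and the constants in (C2), such that for large $n$,
\[
\max_{j\in\A}\PP\{l_j(\bm0)<\gamma_{1n}\}\leq e^{-Cn^{a}},\qquad
\PP\{\A\subset\widehat\A_{\gamma_{1n}}\}\geq1-se^{-Cn^{a}}.
\]
Moreover $a>a_0$, so that (\ref{LHL}) holds with $C_1=1$, unless $r=0$ and $a_0=1-2\kappa$. In that case (\ref{LHL}) holds with $C_1=C_0c_1^2/D$, where $C_0>0$ depends only on the constants in (C2).
\end{theorem}

For example, take Gaussian data and fixed $q$, so that $\gamma=1$ and $r=0$. Then $a_0=\frac12-\kappa-\tau$, whereas $a=(1-2\kappa)\wedge(1-\kappa-2\tau)\geq2a_0$.

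\begin{remark}\label{full}
The conclusion of Theorem \ref{main} about (\ref{LHL}) holds on the whole range $0<\tau<\frac12-\kappa$ after either of two changes: (i) the threshold is $\gamma_{1n}=c_1^2n^{2\tau}/q$; or (ii) the norm in (C1) is the maximum norm.
\end{remark}

\subsection{Necessity of the corrections}

Theorem \ref{main} falls short of the statement in LHL in two respects. It omits $\tau\in[\tau^*,\frac12-\kappa)$, and in one case $C_1$ involves $c_1$. The statement in LHL is false in both. To show this we bound the index from above, using the Euclidean likelihood weights \citep{owen2001empirical}.

\begin{lemma}\label{upper}
Fix $j$ and write $\bm u_i=X_{ij}\y_i$, $\bar{\bm u}=n^{-1}\sum_i\bm u_i$ and $\bm S=n^{-1}\sum_i\bm u_i\bm u_i^\top$. If $\bm S$ is invertible and $\max_i|\bar{\bm u}^\top\bm S^{-1}\bm u_i|\leq\frac12$, then $l_j(\bm0)\leq4n\bar{\bm u}^\top\bm S^{-1}\bar{\bm u}$.
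\end{lemma}

\begin{proposition}\label{false}
Let $X_1,\ldots,X_p,e_0,\ldots,e_q$ be independent and uniform on $\{-1,1\}$, and let $0<c_1\leq\frac17$ and $\beta=c_1n^{-\kappa}/\sqrt q$. Both models below have $\A=\{1\}$ and satisfy (C1). They satisfy (C2) for any $\gamma_1,\gamma_2$, with $K_1,K_2$ independent of $c_1$.
\begin{itemize}
\item[(a)] Let $r>0$, $q=\lceil5n^r\rceil$ and $Y_k=\beta X_1+e_0+e_k$. Then $\PP\{l_1(\bm0)<c_1^2n^{2\tau}\}\to1$ for every $\tau\geq\tau^*$.
\item[(b)] Let $\kappa>0$, $q=1$ and $Y_1=\beta X_1+e_0$. Then for every $\tau>0$,
\[
\PP\{l_1(\bm0)<c_1^2n^{2\tau}\}\geq\exp\{-(\tfrac12+o(1))c_1^2n^{1-2\kappa}\}.
\]
\end{itemize}
\end{proposition}

In (a) the errors have common correlation $\frac12$, and the only active predictor is lost with probability tending to one. The gap in LHL is in the proof of their Lemma 4.1. The Taylor remainder there is bounded by $n^{1-2\epsilon}$, but it contains the square of a sum over $q$ responses, so a factor $q^2$ is missing. Part (b) forces $C_1\leq c_1^2/2$ when $a_0=1-2\kappa$.

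\subsection{The size of the selected model}

For the inactive predictors we assume the following.
\begin{itemize}
\item[(C3)] For some $c_2,c_3>0$ and $\eta\in(r,\frac12)$, every $j\notin\A$ satisfies $\|\E(X_j\y)\|_2\leq c_3n^{-\eta}$ and $\lambda_{\min}\{\E(X_j^2\y\y^\top)\}\geq c_2$.
\end{itemize}

\begin{theorem}\label{size}
Assume (C2)--(C3), and let $\tau>\frac{1+r}2-\eta$ and $\gamma_{1n}=c_1^2n^{2\tau}$. There is a constant $C>0$ such that for large $n$,
\[
\PP\{|\widehat\A_{\gamma_{1n}}|>s\}\leq\PP\{\widehat\A_{\gamma_{1n}}\not\subset\A\}\leq p\exp\{-Cn^{(1-2\eta)\wedge\gamma(\eta-r)}\}.
\]
\end{theorem}

Theorem 4.2 of LHL assumes $r<2\eta/7$ and gives its exponent in nine cases. Each is at most $(1-2\eta)\wedge\gamma(\breve\eta-3r/2)$, where $\breve\eta=\eta+(2\tau-1)/3<\eta$. Their exponent is therefore positive only if $\eta<\frac12$, and then Theorem \ref{size} with a slightly smaller $\eta$ gives a strictly larger one. Their statement bounds only the diagonal of $\E(X_j^2\y\y^\top)$ from below, but their proof treats the smallest eigenvalue of $\mathrm{cov}(X_j\y)$ as a positive constant. This implies the eigenvalue bound in (C3).

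\begin{remark}\label{diag}
Theorem \ref{size} fails if the eigenvalue bound is replaced by $\min_k\E(X_j^2Y_k^2)\geq c_2$.
\end{remark}

\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{lower}.}
Let $V=Ke^b\sup_z z^2e^{-b|z|^\gamma}$, so that $m^2\leq\E\{Z^2e^{b(1+|Z|^\gamma)}\}\leq V$. Set
\[
c=\frac1{16V}\wedge\frac b{2\sqrt V},\qquad M=\frac{nm}{2t},\qquad h=\frac xt,\qquad G=\{\max_i|Z_i|\leq M\}.
\]
By Markov's inequality, $\PP(G^c)\leq nKe^{-2bM^\gamma}\leq nKe^{-x/4}$.

On $G$ the numbers $f_i=1+Z_i/(2M)$ are positive. For any $w\in\Delta$ with $\sum_iw_iZ_i\leq0$, the arithmetic--geometric mean inequality gives $\prod_i(nw_if_i)\leq(\sum_iw_if_i)^n\leq1$. Hence
\begin{equation}\label{amgm}
e^{-h\ell/2}\leq\prod_{i=1}^nf_i^{-h}\quad\text{on }G.
\end{equation}

We next bound one factor. We have $h\leq bM^\gamma$ because $t\geq1$, and also $h\leq cnm^2/t=2cmM\leq bM$. So with $g=\gamma\wedge1$ and $|z|\leq M$,
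\[
h|z|/M\leq bM^g(|z|/M)^g\leq b(1+|z|^\gamma).
\]
For $|v|\leq\frac12$, Taylor's formula and the bound $(1-|v|)^{-h-2}\leq4e^{2h|v|}$ give $(1+v)^{-h}\leq1-hv+2h(h+1)v^2e^{2h|v|}$. Taking $v=z/(2M)$, we obtain for $|z|\leq M$
\begin{equation}\label{taylor}
\Big(1+\frac z{2M}\Big)^{-h}\leq1-\frac{hz}{2M}+\frac{h(h+1)}{2M^2}z^2e^{b(1+|z|^\gamma)}.
\end{equation}
The right side is at least $1-hv+2h^2v^2>0$ for every real $z$. Its expectation at $z=Z$ therefore bounds $\E[f_i^{-h}I(|Z_i|\leq M)]$.

Markov's inequality, (\ref{amgm}), (\ref{taylor}), independence and $1+u\leq e^u$ now yield
\begin{align*}
\PP(\{\ell<t\}\cap G)&\leq\exp\Big\{\frac{ht}2-\frac{nhm}{2M}+\frac{nVh(h+1)}{2M^2}\Big\}\\
&=\exp\Big\{-\frac x2+\frac{2Vx(x+t)}{nm^2}\Big\}\leq e^{-x/4},
\end{align*}
since $x+t\leq2cnm^2\leq nm^2/(8V)$.
\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}.}
As $\gamma/\gamma_1+\gamma/\gamma_2=1$, we have $|X_jY_k|^\gamma\leq|X_j|^{\gamma_1}\vee|Y_k|^{\gamma_2}$. So (C2) gives $\PP\{|X_jY_k|^\gamma>u\}\leq2K_1e^{-K_2u}$, and integrating this tail gives
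\begin{equation}\label{moment}
\E\exp(2b|X_jY_k|^\gamma)\leq K\qquad\text{with }b=K_2/4,\quad K=1+2K_1.
\end{equation}
Let $j\in\A$. By (C1), for some $k$ and some sign, $Z=\pm X_jY_k$ has mean at least $m=c_1D^{-1/2}n^{-\kappa-r/2}$. Any weights feasible for $l_j(\bm0)$ satisfy $\sum_iw_iZ_i=0$, so $l_j(\bm0)\geq\ell$. Since $0<\tau<\tau^*$, the threshold $t=c_1^2n^{2\tau}$ lies in $[1,cnm^2]$ for large $n$. Lemma \ref{lower} thus applies with
\[
x=\frac{cc_1^2}{D}\,n^{1-2\kappa-r}\ \wedge\ \frac{b}{(2c_1\sqrt D)^{\gamma}}\,n^{\gamma(1-\kappa-r/2-2\tau)}.
\]
The second exponent exceeds $\gamma(\frac12-\kappa-\tau)$, because $\tau+r/2<\frac12$. In particular $x$ grows like a positive power of $n$, so $\PP\{l_j(\bm0)<t\}\leq e^{-x/8}$ for large $n$. This is the first bound, and a union bound over $\A$ gives the second.

Finally, the second exponent in $x$ exceeds $a_0$, and so does the first unless $r=0$ and $a_0=1-2\kappa$. In that case $x$ equals its first entry for large $n$, and we take $C_0=c/8$.
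\qed

\bigskip
\noindent\textbf{Proof of Remark \ref{full}.}
In the preceding proof, take $m=c_1n^{-\kappa}/\sqrt q$ and $t=1\vee(c_1^2n^{2\tau}/q)$ for (i), and $m=c_1n^{-\kappa}$ and $t=c_1^2n^{2\tau}$ for (ii). In both cases $nm^2\geq c_1^2D^{-1}n^{1-2\kappa-r}$ and $t=o(nm^2)$. Also, $nm/t$ is at least a constant times $n^{1-\kappa-\max(2\tau,r/2)}$, and this exponent exceeds $\frac12-\kappa-\tau$. The comparison with $a_0$ is therefore unchanged.
\qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{upper}.}
Put $d_i=\bar{\bm u}^\top\bm S^{-1}\bm u_i$ and $Q=\bar{\bm u}^\top\bm S^{-1}\bar{\bm u}$. Then $\sum_id_i=\sum_id_i^2=nQ$, so $0\leq Q\leq\frac14$. Also $\sum_i(1-d_i)\bm u_i=\bm0$. Hence the weights $w_i=(1-d_i)/\{n(1-Q)\}$ are feasible, and
\[
l_j(\bm0)\leq-2\sum_i\log(1-d_i)\leq2\sum_i(d_i+d_i^2)=4nQ,
\]
where the second inequality uses $|d_i|\leq\frac12$.
\qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{false}.}
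In both models $|Y_k|\leq3$ and $\E(X_1\y)=\beta\bm1$, where $\bm1$ is the vector of ones. This gives (C1) and (C2).

(a) Here $\bm\Sigma=\E(X_1^2\y\y^\top)=\bm I+(1+\beta^2)\bm1\bm1^\top$. An invertible linear map does not change the constraint defining $l_1(\bm0)$, so we may apply Lemma \ref{upper} to $\bm u_i=\bm\Sigma^{-1/2}X_{i1}\y_i$. These vectors satisfy
\[
\E\bm u_i\bm u_i^\top=\bm I,\qquad\|\bm u_i\|_2\leq3\sqrt q,\qquad\|\E\bm u_i\|_2^2=\frac{q\beta^2}{1+(1+\beta^2)q}\leq\beta^2.
\]
Since $\kappa+r<\frac12$, we have $\E\|\bar{\bm u}-\E\bar{\bm u}\|_2^2\leq q/n=o(\beta^2)$. In the Frobenius norm, $\E\|\bm S-\bm I\|_F^2\leq\E\|\bm u_1\|_2^4/n\leq9q^2/n\to0$. Thus $\|\bar{\bm u}\|_2\leq(1+o_p(1))\beta$ and $\lambda_{\min}(\bm S)=1+o_p(1)$, and so
\[
\max_i|\bar{\bm u}^\top\bm S^{-1}\bm u_i|\leq(3+o_p(1))\beta\sqrt q\leq\tfrac37+o_p(1).
\]
With probability tending to one, Lemma \ref{upper} gives
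\[
l_1(\bm0)<5n\beta^2\leq c_1^2n^{1-2\kappa-r}=c_1^2n^{2\tau^*}.
\]

(b) Now $X_{i1}Y_{i1}=\beta+\xi_i$ with independent uniform signs $\xi_i$. Consider the event that their average $\bar\xi$ equals the attainable value nearest to $-\beta$. By Stirling's formula it has probability $\exp\{-(\frac12+o(1))n\beta^2\}$, because $\beta\to0$ and $n\beta^2/\log n\to\infty$. On this event $|\beta+\bar\xi|\leq1/n$, and Lemma \ref{upper} gives $l_1(\bm0)=O(1/n)$.
\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{size}.}
We first note that Lemma \ref{lower} controls sample means. Let $W,W_1,\ldots,W_n$ be i.i.d.\ with $\E\exp(2b|W|^\alpha)\leq K$, and let $0<m\leq1$. The two variables $Z=m\pm(W-\E W)$ have mean $m$ and satisfy $|Z|^\alpha\leq2^\alpha\{|W|^\alpha+(1+|\E W|)^\alpha\}$. So the lemma applies to them with exponent $\alpha$ and constants depending only on $b,K,\alpha$. If $|\bar W-\E W|\geq m$, then for one of the two signs the uniform weights are feasible, and $\ell=0$. Taking $t=1$ gives, for $nm^2$ large enough,
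\begin{equation}\label{mean}
\PP\{|\bar W-\E W|\geq m\}\leq C'n\exp[-c'\{nm^2\wedge(nm)^\alpha\}],
\end{equation}
where $C',c'>0$ depend only on $b,K,\alpha$.

Fix $j\notin\A$, use the notation of Lemma \ref{upper}, and assume without loss of generality that $c_2\leq1$. Put $\epsilon=c_2/\{4(1+c_3)\}$ and consider three events:
\begin{itemize}
\item[(1)] all entries of $\bar{\bm u}-\E\bar{\bm u}$ are at most $n^{-\eta}$ in absolute value;
\item[(2)] all entries of $\bm S-\E\bm S$ are at most $c_2/(2q)$ in absolute value;
\item[(3)] all entries of all the $\bm u_i$ are at most $\epsilon n^\eta/q$ in absolute value.
\end{itemize}
For the first, use (\ref{mean}) with $\alpha=\gamma$. For the second, use it with $\alpha=\gamma/2$, which is allowed by (\ref{moment}) and the Cauchy--Schwarz inequality. For the third, use (\ref{moment}) and Markov's inequality. Each event then fails with probability at most a power of $n$ times $\exp(-c''n^\theta)$, where $c''>0$ is a constant and $\theta$ is, respectively,
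\[
(1-2\eta)\wedge\gamma(1-\eta),\qquad(1-2r)\wedge\gamma(1-r)/2,\qquad\gamma(\eta-r).
\]
Since $r<\eta<\frac12$, all three values are at least $(1-2\eta)\wedge\gamma(\eta-r)$.

When all three events hold, we have $\|\bar{\bm u}\|_2\leq(1+c_3)\sqrt q\,n^{-\eta}$, $\lambda_{\min}(\bm S)\geq c_2/2$ and $\|\bm u_i\|_2\leq\epsilon n^\eta/\sqrt q$. Hence $|\bar{\bm u}^\top\bm S^{-1}\bm u_i|\leq\frac12$, and Lemma \ref{upper} gives
\[
l_j(\bm0)\leq8c_2^{-1}(1+c_3)^2Dn^{1+r-2\eta}<\gamma_{1n}
\]
for large $n$. A union bound over $j\notin\A$ completes the proof.
\qed

\bigskip
\noindent\textbf{Proof of Remark \ref{diag}.}
Let $p=3$ and $q\geq2$, and let $X_1,X_2,\xi,e_1,\ldots,e_q$ be independent uniform signs. Put $X_3=(X_1+X_2+\xi)/\sqrt3$ and
\[
Y_1=X_1-X_2+e_1,\qquad Y_2=Y_1+n^{-\eta}X_1,\qquad Y_k=e_k\quad(k\geq3).
\]
Then $\A=\{1,2\}$, and (C1)--(C2) hold with $c_1=1$. Also $\|\E(X_3\y)\|_2=n^{-\eta}/\sqrt3$ and $\E(X_3^2Y_k^2)\geq1$ for all $k$. Subtracting the first two constraints shows that weights feasible for $l_3(\bm0)$ satisfy $\sum_iw_iX_{i1}X_{i3}=0$. Apply Lemma \ref{lower} with $m=1/\sqrt3$ to $Z=X_1Y_1$, $-X_2Y_1$ and $X_1X_3$ in turn. For every $\tau\in(0,\frac12)$, all three predictors are selected with probability tending to one.
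\qed

\end{document}
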